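\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathfrak{d}}

\begin{document}
\title{Weak convergence of particle swarm optimization with moving attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In particle swarm optimization, a particle whose two attractors differ oscillates between them. Bruned, Mas and Wlodarczyk obtained a Central Limit Theorem for its mean position, assuming a bounded trajectory, order-2 stability and fast convergence of the attractors. We prove two stronger results. The first needs no boundedness and no rate, and covers all parameters with a negative Lyapunov exponent; the limit is Gaussian or stable. In the second, the personal best is not assumed to converge: it is updated from the cost function, as in the algorithm. The oscillation then lasts $N$ steps with probability asymptotic to $CN^{-\beta}$, and we find the limit law given that it does. Under order-2 stability the earlier limit is correct in dimension one. In dimension two the limit is Gaussian with a strictly larger covariance. In dimension $d\ge3$ the rate is $N^{1/d}$ and the limit is a non-Gaussian series with stick-breaking weights. Corrected confidence regions follow.
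\end{abstract}

\section{Introduction}

Particle swarm optimization (PSO) \cite{EK} minimizes a cost function $f:\R^d\to\R$ without using derivatives. Each particle of a swarm is pulled at random towards two attractors: the best point it has visited, and the best point known to its neighbors. Most of the theory addresses one of two questions.
\begin{itemize}
\item Does the swarm reach an optimum? See \cite{BHK,BDY} for recent work on mean-field and continuous-time versions of the algorithm.
\item How does one particle behave when its attractors are fixed, or assumed to converge? Deterministic stability is studied in \cite{CK} and order-2 stability in \cite{Poli,CE}. The Lyapunov exponent is proposed as a criterion in \cite{HEJ}. Power-law tails of the stationary position are described in \cite{BB}, and its non-Gaussianity is proved in \cite{APT}.
\end{itemize}
This paper concerns the second question. Fix $0<\omega<1$ and $c_1,c_2>0$. The position and velocity of a particle satisfy
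\begin{equation}\label{pso}
v_{n+1}=\omega v_n+c_1r_{1,n}\odot(p_n-x_n)+c_2r_{2,n}\odot(g_n-x_n),\qquad x_{n+1}=x_n+v_{n+1},
\end{equation}
where $\odot$ is the coordinatewise product. The variables $x_n,v_n,p_n,g_n$ are adapted to a filtration $(\F_n)$, which may describe the whole swarm. The pair $(r_{1,n},r_{2,n})$ is uniform on $[0,1]^{2d}$, $\F_{n+1}$-measurable and independent of $\F_n$. In the algorithm, $g_n$ is the neighborhood best and the personal best obeys
\begin{equation}\label{rule}
p_{n+1}=x_{n+1}\ \text{ if } f(x_{n+1})<f(p_n),\qquad p_{n+1}=p_n\ \text{ otherwise}.
\end{equation}
Bars denote averages over $0\le n<N$. For $p,g\in\R^d$ we put
\[
c=\frac{c_1+c_2}2,\quad \theta_n=\frac{c_1p_n+c_2g_n}{2c},\quad \theta=\frac{c_1p+c_2g}{2c},\quad
\mathfrak L=c\,\frac{1-\omega}{1+\omega}\Big(1+\omega-\frac c2\Big).
\]

The closest earlier result is Theorem 1 of Bruned, Mas and Wlodarczyk \cite{BMW}. It states that $\sqrt N(\bar x_N-\theta)$ is asymptotically Gaussian, with a diagonal covariance $\Gamma$, under three assumptions:

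\smallskip
\noindent$\mathbf A_1$: the positions of the particles stay in a compact set;

\noindent$\mathbf A_2$: $\sqrt N\max(\|p_N-p\|,\|g_N-g\|)\to0$ in probability, with $p,g$ deterministic;

\noindent$\mathbf A_3$: $\mathfrak L>(c_1^2+c_2^2)/24$ (order-2 stability).
\smallskip

\noindent When the attractors are exactly constant, (\ref{pso}) is an affine random recursion, and the theorem of Gao, Guivarc'h and Le Page \cite{GGL} gives limit laws beyond $\mathbf A_3$. Neither result describes the effect of the rule (\ref{rule}).

That effect is not negligible. An oscillating particle improves its personal best roughly as pure random search does, at distance $N^{-1/d}$ from a minimizer after $N$ steps. This is too slow for $\mathbf A_2$ when $d\ge2$. The particle also samples near the other minimizers, so its personal best eventually jumps to one of them. Our aim is a limit theorem that accounts for both facts.

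Section 2 states the results, first for arbitrary convergent attractors and then for a personal best governed by (\ref{rule}). Section 3 gives examples and Section 4 discusses the limitations. The proofs are in Section 5 and the Appendix. They use the martingale decomposition of \cite{BMW}, the results of \cite{GGL} for constant attractors, the compensator method for Poisson limits \cite{DR}, and the classical description of records \cite{Renyi,Gnedin}.

\section{Main results}

Convergence in law is written $\hookrightarrow$. Let $A_1,A_2,\dots$ be independent copies of $A=A(c_1r_1+c_2r_2)$, where $r_1,r_2$ are independent and uniform on $[0,1]$ and
\[
A(\phi)=\begin{pmatrix}1+\omega-\phi&-\omega\\1&0\end{pmatrix}.
\]
The only stability assumption in this paper is the following.

\smallskip
\noindent$\mathbf H_1$: $\gamma=\lim_n n^{-1}\E\log\|A_n\cdots A_1\|<0$.
\smallskip

\noindent The function $\psi(s)=\lim_n n^{-1}\log\E\|A_n\cdots A_1\|^s$ is convex, and under $\mathbf H_1$ it is negative for small $s>0$. Define
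\[
\kappa=\sup\{s:\psi(s)<0\}\in(0,\infty],\qquad
b_N=\begin{cases}\sqrt N&\text{if }\kappa>2,\\ \sqrt{N\log N}&\text{if }\kappa=2,\\ N^{1/\kappa}&\text{if }\kappa<2.\end{cases}
\]
Condition $\mathbf A_3$ is equivalent to $\psi(2)<0$, that is, to $\mathbf H_1$ with $\kappa>2$ (Lemma \ref{frozen}). In that case we set
\[
\mathfrak C=\frac1{24}\Big(\frac{c_1c_2}{c^2}\Big)^2\frac{\mathfrak L}{\mathfrak L-(c_1^2+c_2^2)/24},\qquad
\Gamma=\mathfrak C\,\mathrm{diag}\big((p_\ell-g_\ell)^2\big)_{\ell\le d}.
\]
The square on $c_1c_2/c^2$ is missing in \cite{BMW}; this makes no difference when $c_1=c_2$.

\subsection{First case: convergent attractors}

Here $(p_n)$ and $(g_n)$ are arbitrary adapted sequences. Put $S_N=\sum_{n<N}(x_n-\theta_n)=N(\bar x_N-\bar\theta_N)$.

\begin{theorem}\label{T1}
Assume $\mathbf H_1$. Let $B$ be an event of positive probability on which $p_n$ and $g_n$ converge, to possibly random limits $p$ and $g$. Conditionally on $B$,
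\[
\big(p,\,g,\,S_N/b_N\big)\hookrightarrow\big(p,\,g,\,(g-p)\odot\zeta\big),
\]
where $\zeta$ is independent of $(p,g)$. The coordinates of $\zeta$ are i.i.d.\ and nondegenerate, and their law depends only on $(\omega,c_1,c_2)$. It is $\mathcal N(0,\mathfrak C)$ if $\kappa>2$, centered Gaussian if $\kappa=2$, and $\kappa$-stable if $\kappa<2$.

If $\kappa>2$, then $S_N/\sqrt N\hookrightarrow\mathcal N(0,\Gamma)$ also holds when $p_n,g_n$ converge in $L^2$ to deterministic limits.
\end{theorem}

\noindent\textbf{Discussion of the assumptions.}
Conditions $\mathbf A_{1-2}$ imply convergence in $L^2$. One may replace $\bar\theta_N$ by $\theta$ whenever $\sqrt N(\bar\theta_N-\theta)\to0$ in probability, which is how $\mathbf A_2$ is used in \cite{BMW}. Theorem \ref{T1} therefore recovers their limit. By stacking coordinates, it applies jointly to all the particles of a swarm. The next statement shows that $\mathbf A_1$ and $\mathbf A_2$ are real restrictions.

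\begin{proposition}\label{obstruction}
Let $p\ne g$ be deterministic.

(i) If $c>1-\omega$, then $\mathbf A_{1-3}$ cannot all hold for the dynamics (\ref{pso}).

(ii) Suppose that $p_\ell\neq g_\ell$ for all $\ell$ and that $p_n\in\{x_0,\dots,x_n\}$. Let $B$ be the event that $p_n\to p$, $g_n\to g$ and $x_n\ne p$ for all $n$. Then $\lim_{\epsilon\to0}\limsup_N\PP(B,\ \|p_N-p\|\le\epsilon N^{-1/d})=0$. Hence $\mathbf A_2$ fails if $d\ge2$ and $\PP(B)>0$.
\end{proposition}

\subsection{Second case: the personal best is driven by the cost function}

Now $p_n$ follows (\ref{rule}). Fix two points $p$ and $g$.

\smallskip
\noindent$\mathbf H_2$: $f$ is continuous, its set $\M$ of global minimizers is finite and nonempty, and $f-\min f$ is bounded away from zero outside every neighborhood of $\M$. Near each $m\in\M$, $f$ is $C^3$ and its Hessian $H_m$ at $m$ is positive definite.

\noindent$\mathbf H_3$: $p\in\M$, $p_\ell\ne g_\ell$ for all $\ell$, and $c_1>(1-\sqrt\omega)^2$.
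\smallskip

\noindent Let $\U$ be a closed ball centered at $p$ that contains no other minimizer. The \emph{lifetime} of the oscillation is
\[
T=\inf\{n:p_n\notin\U\}.
\]
The last assumption involves a constant $a>1/2$ and a small $\epsilon_0>0$. Time zero may be the end of a warm-up period.

\smallskip
\noindent$\mathbf H_4$: $(x_0,v_0,p_0)$ is deterministic, $0<\|p_0-p\|\le\epsilon_0$, and $\|g_n-g\|\le\epsilon_0(1+n)^{-a}$ for $n<T$.
\smallskip

We call a particle \emph{frozen} if $p_n\equiv p$ and $g_n\equiv g$. Its stationary position has a continuous density $\pi$ with $\pi(p)>0$ (Lemma \ref{density}). With $\mathfrak v_d$ the volume of the unit ball, set
\[
\mu_m=\frac{\mathfrak v_d\,\pi(m)}{\sqrt{\det H_m}},\quad \mu=\sum_{m\in\M}\mu_m,\quad \rho=\frac{\mu_p}{\mu},\quad\beta=1-\rho,\quad
V(x)=\mu\big(2(f(x)-\min f)\big)^{d/2}.
\]
Let $1=t_0>t_1>\cdots$ have i.i.d.\ ratios $t_k/t_{k-1}$ with density $\rho u^{\rho-1}$ on $(0,1)$. The weights $P_k=t_{k-1}-t_k$ have the GEM$(\rho)$ law. Independently, let $\mathbf y_k$ be i.i.d.\ with density $e^{-\|y\|^d}/\mathfrak v_d$ on $\R^d$. For $d\ge2$ define
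\[
\mathcal R=\mu^{-1/d}H_p^{-1/2}\sum_{k\ge1}P_k^{1-1/d}\,\mathbf y_k .
\]

\begin{theorem}\label{T2}
Under $\mathbf H_{1-3}$ there is $\epsilon_0>0$ such that $\mathbf H_4$ implies the following.

(i) $\PP(T>N)\sim C_0N^{-\beta}$ for some $C_0\in(0,\infty)$.

(ii) Given $T>N$, the variable $NV(p_N)$ converges in law to a standard exponential.

(iii) Given $T>N$, if $d\ge2$,
\[
\Big(\frac{S_N}{b_N},\ N^{1/d}(\bar p_N-p)\Big)\hookrightarrow\big((g-p)\odot\zeta,\ \mathcal R\big),
\]
with $\zeta$ and $\mathcal R$ independent. If $d=1$, the first component converges in the same way and $\bar p_N-p=O_\PP(N^{-1}\log N)$.
\end{theorem}

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T2}, condition on $T>N$. Under $\mathbf A_3$,
\begin{align*}
d=1:&\qquad \sqrt N(\bar x_N-\theta)\hookrightarrow\mathcal N(0,\Gamma),\\
d=2:&\qquad \sqrt N(\bar x_N-\theta)\hookrightarrow\mathcal N(0,\Gamma'),\qquad\Gamma'=\Gamma+\frac{c_1^2}{8c^2\mu}H_p^{-1},\\
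d\ge3:&\qquad N^{1/d}(\bar x_N-\theta)\hookrightarrow\frac{c_1}{2c}\mathcal R,\quad\text{which is not Gaussian.}
\end{align*}
Suppose instead that $\kappa\le2$. If $d\le2$ or $\kappa<d/(d-1)$, then $N(\bar x_N-\theta)/b_N\hookrightarrow(g-p)\odot\zeta$. If $d\ge3$ and $\kappa\ge d/(d-1)$, then
\[
N^{1/d}(\bar x_N-\theta)\hookrightarrow\frac{c_1}{2c}\mathcal R+\one_{\{\kappa=d/(d-1)\}}(g-p)\odot\zeta .
\]
\end{corollary}

\noindent\textbf{Discussion of the assumptions.}
Apart from the starting point, nothing is assumed about $p_n$. The bound on $g_n$ holds in the unmodified algorithm, for any topology and swarm size, once the neighborhood best is a global minimizer $g$: it then never changes. In that situation $\beta>0$ provided $c_2>(1-\sqrt\omega)^2$. So $T$ is almost surely finite, with infinite mean, and a limit theorem for the oscillation has to be conditional. The simulations of \cite{BMW} also retain only the particles that are still oscillating. If $\M=\{p\}$, then $T=\infty$ and there is no conditioning.

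We turn to confidence regions, treating $\Gamma$, $\mu$ and $H_p$ as known. Let $\chi^{(d)}_{1-\alpha}$ be the $1-\alpha$ quantile of the chi-square law with $d$ degrees of freedom.

\begin{corollary}\label{C2}
In the setting of Theorem \ref{T2}, condition on $T>N$ and let $0<\alpha<1$.

(i) For all $d$ and $\kappa$, the set $\{y:N\mu\|H_p^{1/2}(y-p_N)\|^d\le\log(1/\alpha)\}$ contains the minimizer $p$ with probability tending to $1-\alpha$.

(ii) Assume $\mathbf A_3$. The ellipsoid $\{y:N\|\Gamma^{-1/2}(y-\bar x_N)\|^2\le\chi^{(d)}_{1-\alpha}\}$ of \cite{BMW} contains $\theta$ with limiting probability $1-\alpha$ if $d=1$, less than $1-\alpha$ if $d=2$, and $0$ if $d\ge3$. For $d=2$, replacing $\Gamma$ by $\Gamma'$ restores the level $1-\alpha$.
\end{corollary}

The bound on $g_n$ may also be allowed to fail at a random time.

\begin{proposition}\label{random}
Keep the assumptions of Theorem \ref{T2} except the bound on $g_n$, and let $\varsigma\le\infty$ be the first $n$ with $\|g_n-g\|>\epsilon_0(1+n)^{-a}$. Suppose that $\PP(\varsigma=n)$ decays faster than every power of $n$. Then $N^\beta\PP(T\wedge\varsigma>N)$ has a finite limit. If this limit is positive, parts (ii) and (iii) of Theorem \ref{T2} and both corollaries hold given $T\wedge\varsigma>N$.
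\end{proposition}

\section{Examples}

The values below are computed from the formulas; no simulation is involved. Take the calibration of \cite{BMW}: $\omega=0.72984$ and $c_1=c_2=1.496172$. Then $\mathbf A_3$ holds, $\mathfrak C\approx0.22$ and $(1-\sqrt\omega)^2\approx0.02$. Since $c>1-\omega$, Proposition \ref{obstruction}(i) applies. The reflection $x\mapsto p+g-x$ shows that $\pi(p)=\pi(g)$.

\emph{Two wells.} If $\M=\{p,g\}$, then
\[
\beta=\frac{\sqrt{\det H_p}}{\sqrt{\det H_p}+\sqrt{\det H_g}} .
\]
For two wells of the same shape, $\PP(T>N)\sim C_0N^{-1/2}$ in every dimension.

\emph{Himmelblau's function.} The test function of \cite{BMW} is $f(x,y)=(x^2+y-11)^2+(x+y^2-7)^2$, which satisfies $\mathbf H_2$. Take the minimizers $p=(3,2)$ and $g\approx(3.584,-1.848)$. Then
\[
H_p=\begin{pmatrix}74&20\\20&34\end{pmatrix},\qquad \sqrt{\det H_p}=46,\qquad\sqrt{\det H_g}\approx55 .
\]
The two other minimizers can only increase $\beta$, so $\beta>0.45$. The limiting covariance is $\Gamma'$. Unlike $\Gamma$, it is not diagonal, because the cost function correlates the coordinates through $p_n$.

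\section{Conclusion}

The error $\bar x_N-\theta$ has two asymptotically independent sources. The fluctuation around the current attractors has size $b_N/N$ and depends on $f$ only through $p-g$. For $d\ge2$, the search error of the personal best has size $N^{-1/d}$ and depends on the curvature of $f$ at all its global minimizers.

Two limitations remain. Theorem \ref{T2} follows one particle and needs an assumption on its neighborhood best; we do not prove that a randomly initialized swarm reaches this situation. Also, the confidence regions contain constants that would have to be estimated in practice.

\section{Derivations of the results}

Write $X_n=(x_n,x_{n-1})$, with $x_{-1}=x_0-v_0$. The recursion for $X_n$ is affine, and its linear part is block diagonal with $d$ independent copies of $A$. Let $\Pi_{i,n}$ be the product of the linear parts from time $i$ to time $n$. It is independent of $\F_i$. Fix $0<s<\min(1,\kappa)$ and $\lambda\in(0,1)$ such that $\E\|\Pi_{i,n}\|^s\le C\lambda^{n-i}$. The constant $C$ may change from line to line. We have
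\begin{equation}\label{duh}
\|X_n\|\le\|\Pi_{0,n}\|\,\|X_0\|+C\sum_{i=1}^n\|\Pi_{i,n}\|\,(\|p_{i-1}\|+\|g_{i-1}\|).
\end{equation}
Equation (\ref{pso}) is linear in $(x,p,g)$. So the difference of two particles driven by the same noise is again a particle, whose attractors are the differences of the attractors. In particular, changing $X_0$ changes $S_N$ by an amount that is almost surely bounded in $N$. The frozen recursion has a unique stationary solution $X_n^*$. It is ergodic, being a convergent series in the past noise, and $\E\|X_n^*\|^s<\infty$.

As in \cite{BMW}, we use the martingale differences
\[
u_n=c_1(r_{1,n}-\tfrac12)\odot(p_n-x_n)+c_2(r_{2,n}-\tfrac12)\odot(g_n-x_n).
\]
Summing (\ref{pso}) gives
\begin{equation}\label{mart}
cS_N=\sum_{n<N}u_n-(x_N-\omega x_{N-1})+(x_0-\omega x_{-1}).
\end{equation}

\subsection{First case: convergent attractors}

Let $x_n^\circ$ be the frozen particle with attractors $0$ and $(1,\dots,1)$, started at rest at $0$, and let $S_N^\circ$ be its centered sum. Then $p+(g-p)\odot x_n^\circ$ is a frozen particle with attractors $p,g$. Let $D$ have the law of $\sum_{i\le0}\|\Pi_{i,0}\|$, the noise being extended to negative times. The first lemma is proved in the Appendix.

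\begin{lemma}\label{frozen}
$\mathbf A_3$ is equivalent to $\psi(2)<0$. Under $\mathbf H_1$, $S_N^\circ/b_N\hookrightarrow\zeta$ with $\zeta$ as in Theorem \ref{T1}, and
\[
N\,\E\min\big(1,D^2/(tb_N)^2\big)\le C(t^{-2}+t^{-s})\qquad(t>0,\ N\ge2).
\]
\end{lemma}

\begin{lemma}\label{wald}
Suppose that $\|X_0\|$, $\|p_n\|$ and $\|g_n\|$ are at most $1$ for all $n$. For every stopping time $\tau\le N$ and every $t>0$,
\[
\PP(\|S_\tau\|>tb_N)\le C(t^{-2}+t^{-s})\,\frac{\E\tau+\log N}{N}+\frac C{N^2}.
\]
\end{lemma}

\begin{proof}
Let $j=\lceil C\log N\rceil$ with $C$ large, and $D_n=\sum_{i=(n-j)^+}^n\|\Pi_{i,n}\|\ge1$. Outside an event of probability $CN\lambda^j\le CN^{-2}$, we have $\sum_{i<n-j}\|\Pi_{i,n}\|\le1$ for all $n\le N$. Then (\ref{duh}) gives $1+\|X_n\|\le C_1D_n$ for $n\le N$.

Put $h=tb_N$. The variable $D_n$ is stochastically smaller than $D$ and independent of $\{\tau\ge n-j\}$. Hence
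\[
\Sigma:=\E\sum_{n\le\tau}\min(1,D_n^2/h^2)\le(\E\tau+j+1)\,\E\min(1,D^2/h^2).
\]
Let $u_n'=u_n\one\{1+\|X_n\|\le C_1\min(D_n,h)\}$. These are martingale differences, and $\E\|\sum_{n<\tau}u'_n\|^2\le Ch^2\Sigma$. For a large constant $C_2$, the probability that $D_n>h/C_2$ for some $n\le\tau$ is at most $C_2^2\Sigma$. Off the two exceptional events, $u_n'=u_n$ for $n<\tau$, and the boundary terms in (\ref{mart}) at time $\tau$ total at most $ch/2$. Chebyshev's inequality and Lemma \ref{frozen} finish the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}.}
For each $n_1$, the sum $S_N^\circ$ differs by an almost surely bounded amount from a sum independent of $\F_{n_1}$. So $S_N^\circ/b_N\hookrightarrow\zeta$ conditionally on any event of $\bigcup_n\F_n$ and, by approximation, on any event of positive probability. The convergence is therefore joint with any fixed random variable, of which $\zeta$ is independent. It remains to show that $S_N-(g-p)\odot S_N^\circ=o_\PP(b_N)$ on $B$.

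Fix $\epsilon>0$. For $n_1$ large, outside a subset of $B$ of arbitrarily small probability, $p_n$ and $g_n$ stay within $\epsilon$ of $p'=p_{n_1}$ and $g'=g_{n_1}$ for $n\ge n_1$. On this event, $x_n-p'-(g'-p')\odot x_n^\circ$ is, for $n\ge n_1$, the sum of two terms. The first solves the homogeneous equation and is summable. The second is a particle started from $0$ at time $n_1$, with attractors $p_n-p'$ and $g_n-g'$, which we replace by $0$ whenever their norm exceeds $\epsilon$. By Lemma \ref{wald}, its centered sum exceeds $\sqrt\epsilon\,b_N$ with probability at most $C\epsilon^{s/2}+o(1)$. Finally $\|(g'-p')-(g-p)\|\le2\epsilon$ and $S_N^\circ/b_N$ is tight. Let $\epsilon\to0$.

For the last assertion, subtract the frozen particle with the same initial state. Since $\E\|\Pi_{i,n}\|^2$ decays geometrically, (\ref{duh}) and Minkowski's inequality show that the difference tends to $0$ in $L^2$. By (\ref{mart}), its centered sum has second moment $o(N)$. \qed

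\subsection{Second case: the personal best is driven by the cost function}

We need three lemmas. Let $\epsilon_1=\min(1,\min_\ell|p_\ell-g_\ell|/4)$.

\begin{lemma}\label{density}
Suppose that $\epsilon_1>0$ and that $p_n,g_n$ are within $\epsilon_1$ of $p,g$. Given $\F_n$, the position $x_{n+1}$ has a density $k_n(y)\le C/(1+\|x_n\|)$. Under $\mathbf H_1$, let $k_n^*$ be the corresponding density for $X_n^*$. Then
\begin{equation}\label{holder}
\E|k_n(y)-k_n^*(y')|\le C(\E\dd^s)^{1/2},\qquad \dd=\|X_n-X_n^*\|+\|p_n-p\|+\|g_n-g\|+\|y-y'\|.
\end{equation}
The stationary density $\pi=\E k_n^*$ is bounded and $s/2$-H\"older. Moreover $\pi(p)>0$ if $c_1>(1-\sqrt\omega)^2$, and $\pi(g)>0$ if $c_2>(1-\sqrt\omega)^2$.
\end{lemma}

\begin{proof}
The coordinates of $x_{n+1}$ are conditionally independent. The $\ell$-th is the sum of two independent uniform variables, on intervals $I,J$ of lengths $c_1|p_{n,\ell}-x_{n,\ell}|$ and $c_2|g_{n,\ell}-x_{n,\ell}|$. The larger length is at least $(1+|x_{n,\ell}|)/C$, which gives the first bound.

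The density of this coordinate is $|I\cap(y_\ell-J)|/(|I||J|)$, and the endpoints of $I,J$ are Lipschitz functions of $(X_n,p_n,g_n)$. Let $\mathfrak h$ be the smallest of the numbers $|x^*_{n,\ell}-p_\ell|$ and $|x^*_{n,\ell}-g_\ell|$. If $\dd\le\mathfrak h/C$, the lengths for the two particles agree within a factor $2$, and the formula gives $|k_n(y)-k_n^*(y')|\le C\dd/\mathfrak h$. So in all cases the difference is at most $C(\dd/\mathfrak h)^{s/2}$. Since $x_n^*$ has coordinates with bounded densities, $\E\mathfrak h^{-s}<\infty$. The Cauchy--Schwarz inequality gives (\ref{holder}), and the H\"older property is a special case.

For positivity it suffices to take $d=1$, $p=0$, $g=1$. Choose $\phi\le c_1$ with $(1-\sqrt\omega)^2<\phi<(1+\sqrt\omega)^2$. Then $A(\phi)$ has non-real eigenvalues of modulus $\sqrt\omega$. The support of $X_n^*$ is stable under $A(\phi)$, which corresponds to $r_1=\phi/c_1$, $r_2=0$. It thus contains an orbit $(z_n,z_{n-1})$ that tends to $0$ and changes sign infinitely often. Take $n$ large with $z_{n+1}<0$. From $(z_n,z_{n-1})$, the range of the next position contains $z_{n+1}<0$ and $z_{n+1}+c_2(1-z_n)>0$. So $0$ is interior to this range for all nearby states, and $\pi(0)=\E k_n^*(0)>0$. The claim for $g$ is symmetric.
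\end{proof}

\noindent\textbf{Proof of Proposition \ref{obstruction}.}
(i) Work in one coordinate with $p_\ell\ne g_\ell$. Under $\mathbf A_{1-3}$, (\ref{duh}) gives $X_n-X_n^*\to0$ in probability, so the support $\mathcal K$ of $X_n^*$ is bounded. By Lemma \ref{density}, $X_n^*$ has a density. Thus $\mathcal K-\mathcal K$ is bounded, spans $\R^2$ and is stable under every $A(\phi)$, $0\le\phi\le2c$. All products of these matrices then have spectral radius at most $1$. But $A(0)^nA(2c)$ converges to a rank-one matrix with trace $1-2c/(1-\omega)<-1$, a contradiction.

(ii) Outside a subset of $B$ of small probability, the attractors are within $\epsilon_1$ of $p,g$ from a fixed time $n_1$ on. The points $x_0,\dots,x_{n_1}$ are at positive distance from $p$. By Lemma \ref{density}, each later position falls within $\epsilon N^{-1/d}$ of $p$ with probability at most $C\epsilon^d/N$. Sum over $n\le N$. \qed

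\medskip
From now on $\mathbf H_{1-3}$ hold. Put $\eta=s/(4d)$. For small $w$, the set $\{V\le w\}$ lies within $Cw^{1/d}$ of $\M$ and has volume at most $Cw$. Taylor's formula and the H\"older continuity of $\pi$ give
\begin{equation}\label{vol}
\pi(V\le w)=w\big(1+O(w^\eta)\big),\qquad\pi(\U\cap\{V\le w\})=w\big(\rho+O(w^\eta)\big),
\end{equation}
and likewise for $\{V<w\}$.

Let $w_*<1$ be a small constant. Call a particle \emph{admissible} if $(X_0,p_0)$ is deterministic, $p_0\in\U$, $0<V(p_0)\le w_*$, and $\|g_n-g\|\le\epsilon_1(1+n)^{-a}$ for $n<T$. For small $\epsilon_0$, $\mathbf H_4$ implies admissibility. From time $T$ on we replace the attractors by $(p,g)$. This changes nothing in the statements, and Lemma \ref{density} then applies at all times.

An admissible particle restarted at a stopping time smaller than $T$ is admissible under the conditional law. In Lemma \ref{next} and the first step below, the constants are uniform over admissible particles and do not grow as $w_*$ decreases. These estimates can therefore be used conditionally. Write $W_n=\log^2(e+\|X_n\|)\ge1$.

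\begin{lemma}\label{next}
For an admissible particle, let $V_0=V(p_0)$, $e_0=V_0^\eta W_0$ and $\tau=\inf\{n\ge1:V(x_n)<V_0\}$. For $0<u\le1$:

(a) $\E(V_0\tau)+\E(V_0\tau)^2\le C(1+e_0)$;

(b) $\PP(x_\tau\in\U,\ V(x_\tau)\le uV_0)=u(\rho+O(e_0))$;

(c) $\E[(1+V_0\tau)W_\tau;\ V(x_\tau)\le uV_0]\le Cu(1+e_0)$.
\end{lemma}

\begin{proof}
Let $q_n=\PP(\tau>n)$. Lemma \ref{density} gives $q_{n+1}\ge(1-CV_0)q_n$, and we take $w_*$ so small that $1-CV_0\ge\sqrt\lambda$. In (\ref{duh}), bound $\one\{\tau>n\}$ by $\one\{\tau>i\}$, which is independent of $\Pi_{i,n}$. This yields
\begin{equation}\label{cond}
\E[\|X_n\|^s\mid\tau>n]\le\frac C{q_n}\Big(\lambda^n\|X_0\|^s+\sum_{i=1}^n\lambda^{n-i}q_i\Big)\le C\big(1+\lambda^{n/2}\|X_0\|^s\big).
\end{equation}
Put $h_n(y)=\E[k_n(y)\mid\tau>n]$. We claim that, uniformly in $y$,
\begin{equation}\label{hazard}
|h_n(y)-\pi(y)|\le C\big(V_0^\eta+(1+n)^{-\eta}+\one\{n\le C\sqrt{W_0}\}\big).
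\end{equation}
Both densities are bounded, so we may assume $n>C\sqrt{W_0}$. Let $j=\lfloor\min(n/2,V_0^{-1/2})\rfloor$ and $i=n-j$. Since $q_i-q_n\le CjV_0q_i$, replacing the condition $\tau>n$ by $\tau>i$ changes $h_n$ by $O(V_0^{1/2})$.

Start $X^*$ at time $i$ from an independent stationary state, and drive it by the same noise. Then $\E[k_n^*(y)\mid\tau>i]=\pi(y)$. After time $i$ the attractors are within $\xi=C(V_0^{1/d}+(1+n)^{-a})$ of $(p,g)$. Also $\E[\|X_i\|^s\mid\tau>i]\le C$ by (\ref{cond}), since $i\ge n/2$. Applying (\ref{duh}) to $X-X^*$ gives $\E[\dd^s\mid\tau>i]\le C(\xi^s+\lambda^j)$, with $y'=y$. Now (\ref{holder}) proves (\ref{hazard}).

By (\ref{vol}) and (\ref{hazard}), $1-q_{n+1}/q_n=\int_{V<V_0}h_n\ge V_0/2$ for $n>C\sqrt{W_0}$. So $\tau$ is stochastically at most $C\sqrt{W_0}$ plus a geometric variable of parameter $V_0/2$. This proves (a), and also $\E\tau\le CW_0/V_0$.

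Splitting at $n=1/V_0$ gives $\sum_nq_n(1+n)^{-\eta}\le CV_0^{\eta-1}+V_0^\eta\E\tau$. Therefore the density of $x_\tau$ on $\{V<V_0\}$ is
\[
\sum_{n\ge0}q_nh_n(y)=\pi(y)\,\E\tau+O(e_0/V_0).
\]
Integrating over $\{V<V_0\}$ gives $V_0\E\tau=1+O(e_0)$. Integrating over $\U\cap\{V<uV_0\}$ then gives (b).

On $\{\tau=n+1\}$ the point $x_{n+1}$ is bounded, so $W_\tau\le C(1+\|x_n\|)$. This factor is cancelled by the bound on $k_n$. Hence the left side of (c) is at most $CuV_0\sum_n(1+V_0(n+1))q_n$, and (a) applies.
\end{proof}

Let $\mathcal P$ be a unit-rate Poisson process on $(0,1]\times(0,\infty)$, whose coordinates we call time and height. Independently, each point receives a label $m\in\M$ with probability $\mu_m/\mu$ and a uniform direction $\Theta$ on the unit sphere. A \emph{record} is a point lower than all earlier ones.

\begin{lemma}\label{poisson}
For each $N$ take an admissible particle, with $X_0$ bounded in $N$ and $NV(p_0)\to w\in(0,\infty)$. Let $n_N\le N$ with $n_N/N\to t>0$. For each time $n\le n_N\wedge T$ at which (\ref{rule}) changes the personal best, list
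\[
\big(n/N,\ NV(x_n),\ m,\ N^{1/d}(x_n-m)\big),
\]
where $m$ is the minimizer nearest to $x_n$. This list converges in law to the list of the $(t',w',m,(w'/\mu)^{1/d}H_m^{-1/2}\Theta)$ over the records $(t',w')$ of $\mathcal P$ with $t'\le t$ and $w'<w$, stopped at the first label other than $p$. Jointly, $S_{n_N}/b_N\hookrightarrow t^{1/\min(\kappa,2)}(g-p)\odot\zeta$, with $\zeta$ independent of $\mathcal P$.
\end{lemma}

\begin{proof}
Run $X^*$ with the same noise, including $X_0^*$ in $\F_0$, and let $S^*$ be its centered sum. The attractors of $X-X^*$ are bounded by $C(N^{-1/d}+(1+n)^{-a})$. Restarting at a large fixed time and applying Lemma \ref{wald} shows that $S_{n_N}-S^*_{n_N}=o_\PP(b_N)$.

Let $\varphi\ge0$ be continuous with compact support in $[0,1]\times\M\times\R^d$. Put
\[
\varphi_n=\sum_m\varphi\big(n/N,m,N^{1/d}(x_n-m)\big),\qquad \mathfrak q_n=\E[1-e^{-\varphi_{n+1}}\mid\F_n]\le C/N.
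\]
For large $N$,
\[
\mathfrak q_n=\frac1N\sum_m\int\big(1-e^{-\varphi((n+1)/N,m,y)}\big)\,k_n(m+N^{-1/d}y)\,dy.
\]
By (\ref{duh}) and (\ref{holder}), replacing $k_n(m+N^{-1/d}y)$ by $k_n^*(m)$ changes $\sum_{n<N}\mathfrak q_n$ by $o(1)$ in $L^1$. The ergodic theorem then gives, in probability,
\[
\sum_{n<N}\mathfrak q_n\to\mathcal I(\varphi):=\sum_m\pi(m)\iint(1-e^{-\varphi(t',m,y)})\,dt'\,dy .
\]
The martingale $\mathcal E_n=\prod_{i<n}e^{-\varphi_{i+1}}/(1-\mathfrak q_i)$, $n\le N$, is bounded by $C$, and $\E[|\mathcal E_{n+1}-\mathcal E_n|\mid\F_n]\le C/N$.

For a bounded Lipschitz function $F$, let $\chi_n=\E[F(S^*_{n_N}/b_N)\mid\F_n]$. Changing the noise at step $n$ moves $S_{n_N}^*$ by at most $C(1+\|X_n^*\|)\sum_{i>n}\|\Pi_{n+1,i}\|$. Hence $|\chi_{n+1}-\chi_n|\le Cb_N^{-s}(1+\|X_n^*\|)^s$, a bound that is $\F_n$-measurable. It follows that
\[
|\E\mathcal E_N\chi_N-\E\chi_N|\le\sum_{n<N}\E|\mathcal E_{n+1}-\mathcal E_n|\,|\chi_{n+1}-\chi_n|\le Cb_N^{-s}\to0 .
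\]
Thus $\E[e^{-\sum_{n=1}^N\varphi_n}\chi_N]-e^{-\mathcal I(\varphi)}\E\chi_N\to0$. So the points $(n/N,m,N^{1/d}(x_n-m))$ converge to a Poisson process of intensity $\pi(m)\,dt'\,dy$, independent of the limit of $S^*_{n_N}/b_N$, which Lemma \ref{frozen} identifies.

Finally, $NV(m+N^{-1/d}y)\to\mu\|H_m^{1/2}y\|^d$ locally uniformly. Taking this as the height, and the direction of $H_m^{1/2}y$ as $\Theta$, turns the limit into $\mathcal P$. The list depends only on points in a fixed compact set. It is almost surely a continuous function of them, since times and heights have no ties and avoid the boundary values.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T2}.}

\smallskip
\textbf{First step:} \emph{survival down to a given level.}
Let $\tau_0=0$ and let $\tau_1<\tau_2<\cdots$ be the times at which (\ref{rule}) changes the personal best, up to and including $T$. Let $I_k=1$ if $\tau_k$ exists and is less than $T$, and $I_k=0$ otherwise. Put
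\[
V_k=V(p_{\tau_k}),\quad e_k=V_k^\eta W_{\tau_k},\quad Y_k=I_kV_k^{-\beta},\quad Y_k'=Y_kV_k^\eta,\quad Z_k=Y_ke_k,
\]
the last three being zero when $I_k=0$. Write $\E_k$ for conditional expectation given $\F_{\tau_k}$. Integrating by parts in Lemma \ref{next}(b) and (c) gives, for fixed $t>-1$ and on $\{I_k=1\}$,
\begin{align}
\E_k\big[I_{k+1}(V_{k+1}/V_k)^t\big]&=\frac\rho{1+t}+O(e_k),\nonumber\\
\E_k\big[I_{k+1}\big(1+V_k(\tau_{k+1}-\tau_k)\big)W_{\tau_{k+1}}(V_{k+1}/V_k)^t\big]&\le C(1+e_k).\label{ibp}
\end{align}
Taking $t=-\beta$ and $t=\eta-\beta$, we obtain
\[
|\E_kY_{k+1}-Y_k|\le CZ_k,\qquad
\E_kY'_{k+1}\le\frac\rho{\rho+\eta}Y_k'+Cw_*^\eta Z_k,\qquad
\E_kZ_{k+1}\le CY_k'+Cw_*^\eta Z_k .
\]
For small $w_*$, the matrix of the last two inequalities has spectral radius less than $1$. Since $Y_0'\le Z_0$, this gives $\sum_k\E Z_k\le CZ_0$. Consequently $L=\lim_k\E Y_k$ exists, and $|L-Y_0|\le CZ_0$.

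For $0<w<V_0$, let $\nu$ be the first $k$ with $I_k=0$ or $V_k\le w$, and let $\sigma=\tau_\nu\le T$. For $k<\nu$ we have $Z_k\ge w^\eta$ and $Y_k\le w^{-\beta}$. So $\E\nu<\infty$, and optional stopping gives
\[
\E Y_\nu=Y_0+\E\sum_{k<\nu}(\E_kY_{k+1}-Y_k).
\]
This is at most $Y_0+CZ_0$, and it tends to $L$ as $w\to0$. Define
\[
G(w)=\E\sum_{k<\nu}\frac w{V_k},\qquad G'(w)=\E\sum_{k<\nu}e_k\frac w{V_k}=w^\beta\,\E\sum_{k<\nu}Z_k\Big(\frac w{V_k}\Big)^\rho .
\]
Then $G'(w)\le CZ_0w^\beta$, and $G'(w)=o(w^\beta)$ by dominated convergence. Summing Lemma \ref{next}(b) over the value of $\nu$,
\begin{equation}\label{over}
\PP(T>\sigma,\ V_\nu\le uw)=u\big(\rho G(w)+O(G'(w))\big),\qquad0<u\le1 .
\end{equation}
Integrating $u^{-\beta}$ against this law gives $w^\beta\E Y_\nu=G(w)+O(G'(w))$. With $J_0=V_0^{-\beta}W_0$, we conclude that
\begin{equation}\label{green}
G(w)=(L+o(1))w^\beta,\qquad G(w)+G'(w)\le CJ_0w^\beta .
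\end{equation}
Summing Lemma \ref{next}(a) and (c) in the same way gives
\begin{equation}\label{sigma}
\E\sigma\le CJ_0w^{-\rho},\qquad\E[W_\sigma;T>\sigma]\le CJ_0w^\beta .
\end{equation}
Take $w=1/N$ and use $\PP(T>N)\le\PP(T>\sigma)+\E\sigma/N$. This proves
\begin{equation}\label{upper}
\PP(T>N)\le CJ_0N^{-\beta},
\end{equation}
an inequality that is trivial when $1/N\ge V_0$.

\smallskip
\textbf{Second step:} \emph{survival up to a given time.}
Fix $u\ge0$ and consider the decreasing events $B_n=\{T>n,\ NV(p_n)>u\}$. Take $w=K/N$ with $K>u$. For $0<t<1$,
\begin{equation}\label{sandwich}
B_{\sigma+N}\subset B_N\subset B_{\sigma+\lfloor tN\rfloor}\cup\{\sigma>(1-t)N\},\qquad N^\beta\PP(\sigma>(1-t)N)\le\frac{CJ_0K^{-\rho}}{1-t}.
\end{equation}
By (\ref{over}) and (\ref{green}), the measures $N^\beta\PP(T>\sigma,\ NV_\nu\in\cdot)$ converge to $\rho LK^{-\rho}$ times Lebesgue measure on $(0,K)$. By (\ref{sigma}), $X_\sigma$ is tight under $N^\beta\PP(\cdot\,;T>\sigma)$. We can thus apply Lemma \ref{poisson} from time $\sigma$. That lemma holds along arbitrary sequences of admissible particles, so it supplies the uniformity needed to integrate over the state at time $\sigma$.

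In an i.i.d.\ sequence with a continuous law, the $i$-th term is a record with probability $1/i$, independently for different $i$ \cite{Renyi}. Let $\Phi(z)=\E\prod_{i\le M}(1-\beta/i)$, where $M$ is Poisson with mean $z$. Starting from the level $w'>u$, the probability that $\mathcal P$ has, up to time $t$, no point below $u$ and no record with a label other than $p$ is $e^{-tu}\Phi(t(w'-u))$. Hence, for $0<t\le1$,
\[
N^\beta\PP(B_{\sigma+\lfloor tN\rfloor})\to\rho LK^{-\rho}\int_u^Ke^{-tu}\,\Phi(t(w'-u))\,dw' .
\]
Since $\prod_{i\le n}(1-\beta/i)\sim c_\beta n^{-\beta}$ with $c_\beta>0$, we have $\Phi(z)\sim c_\beta z^{-\beta}$. The right side therefore tends to $c_\beta Lt^{-\beta}e^{-tu}$ as $K\to\infty$. Letting $N\to\infty$, then $K\to\infty$, then $t\to1$ in (\ref{sandwich}) gives
\[
N^\beta\,\PP(T>N,\ NV(p_N)>u)\to c_\beta Le^{-u}.
\]

It remains to see that $L>0$. We know that $L\ge Y_0(1-Ce_0)$, which suffices when $e_0$ is small. In general, (\ref{cond}) shows that for large $n$ the event $\{\tau_1>n,\ \|X_n\|\le C\}$ has positive probability, with a uniform $C$. Restarted on this event, the particle has $e_0\le Cw_*^\eta$, which is small. Fatou's lemma then gives $\liminf N^\beta\PP(T>N)>0$. This proves (i) and (ii). From now on the constants may depend on the particle.

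\smallskip
\textbf{Third step:} \emph{the iterations after $n_0=\lfloor\delta N\rfloor$, where $0<\delta<1$.}
By (\ref{duh}) and (i),
\[
\E[\|X_n\|^s;T>n]\le C\lambda^n+C\sum_{i\le n}\lambda^{n-i}\PP(T>i)\le C\,\PP(T>n).
\]
So $X_{n_0}$ is tight given $T>n_0$. By (ii), $NV(p_{n_0})$ is then asymptotically exponential with rate $\delta$, which is the law of the lowest height of $\mathcal P$ up to time $\delta$. Apply Lemma \ref{poisson} from time $n_0$. Given $T>N$, the later improvements converge to the records of $\mathcal P$ in $(\delta,1]$, conditioned to carry the label $p$. Independently,
\[
(S_N-S_{n_0})/b_N\hookrightarrow(1-\delta)^{1/\min(\kappa,2)}(g-p)\odot\zeta .
\]

List the records of $\mathcal P$ backwards from $t_0=1$, as $(t_k,w_k)$, $k\ge1$. The point $(t_k,w_k)$ is the lowest one before time $t_{k-1}$. Hence $(-\log t_k)$ is a unit-rate Poisson process, and $w_k=\sum_{j\le k}E_j/t_{j-1}$, where the $E_j$ are standard exponentials independent of each other and of the times. Conditioning on the labels lowers the rate to $\rho$ on $(0,\log(1/\delta))$ and changes nothing else. Only the times larger than $\delta$ matter here, so we may take the rate $\rho$ on the whole half-line. The $t_k$ are then those of Section 2.2.

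Let $k_\delta$ be the first $k$ with $t_k\le\delta$. The part of $N^{1/d-1}\sum_{n_0\le n<N}(p_n-p)$ that follows the first improvement after $n_0$ converges to
\begin{equation}\label{series}
\mu^{-1/d}H_p^{-1/2}\sum_{k<k_\delta}P_kw_k^{1/d}\Theta_k .
\end{equation}
The remaining part is asymptotically bounded in norm by $CP_{k_\delta}w_{k_\delta}^{1/d}$. For $d\ge2$, the bound $P_kw_k^{1/d}\le t_{k-1}^{1-1/d}(E_1+\dots+E_k)^{1/d}$ shows that $\sum_k\E P_kw_k^{1/d}<\infty$. So as $\delta\to0$ the remaining part vanishes, and (\ref{series}) tends to the full series.

\smallskip
\textbf{Fourth step:} \emph{the iterations before $n_0$ are negligible.}
By (i), $\E(T\wedge n_0)\le Cn_0^\rho$. Lemma \ref{wald}, applied at $T\wedge n_0$ after rescaling by a constant, gives for every $\epsilon>0$
\[
\limsup_N N^\beta\,\PP(T>N,\ \|S_{n_0}\|>\epsilon b_N)\le C_\epsilon\delta^\rho .
\]
For the personal best, recall that $\|p_n-p\|\le CV(p_n)^{1/d}$ before $T$. Define $\sigma$ with $w=1/n_0$. On $\{T>N\}$, the times $\sigma\le n<n_0$ contribute at most $n_0^{1-1/d}$ to $\sum_{n<n_0}V(p_n)^{1/d}$. By (\ref{sigma}), $N^\beta\PP(\sigma>N/2)\le C\delta^\rho$. On $\{\sigma\le N/2\}$, apply (\ref{upper}) at each time $\tau_{k+1}\le\sigma$, and then (\ref{ibp}):
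\begin{align*}
N^\beta\,\E\Big[\sum_{n<\sigma}V(p_n)^{1/d};\ \sigma\le N/2,\ T>N\Big]
&\le C\,\E\sum_{k<\nu}(\tau_{k+1}-\tau_k)V_k^{1/d}\,Y_{k+1}W_{\tau_{k+1}}\\
&\le C\,\E\sum_{k<\nu}V_k^{1/d-1}(Y_k+Z_k).
\end{align*}
For every $w'<V_0$, (\ref{green}) gives
\[
\E\sum_k(Y_k+Z_k)\one\{w'<V_k\le2w'\}\le2(w')^{-\beta}\big(G(w')+G'(w')\big)\le C.
\]
Summing over $w'=2^j/n_0$, the previous expectation is at most $Cn_0^{1-1/d}$ if $d\ge2$, and at most $C\log N$ if $d=1$.

Now divide by $N^\beta\PP(T>N)\to C_0$, and let $N\to\infty$ and then $\delta\to0$, using \cite[Theorem 3.2]{Bill}. This proves (iii) for $d=1$. For $d\ge2$ it proves (iii) with $\mathcal R$ replaced by the full series in (\ref{series}).

\smallskip
\textbf{Last step:} \emph{the series has the law of $\mathcal R$.}
Given GEM$(\rho)$ weights $(P_k)$, attach to each weight an independent exponential clock $E_k'/P_k$ of rate $P_k$. The clocks ring in size-biased order. Given that order, the gaps between rings are independent exponentials, whose rates are the remaining total weights. The GEM law is invariant under size-biased permutation (McCloskey's theorem, see \cite{Pitman}). So the pairs $(P_k,E_k'/P_k)$, sorted by their second entries, have the law of $(P_k,w_k)$. As the series converges absolutely, $\sum_kP_kw_k^{1/d}\Theta_k$ has the law of $\sum_kP_k^{1-1/d}(E_k')^{1/d}\Theta_k$. Finally $(E_k')^{1/d}\Theta_k$ has density $e^{-\|y\|^d}/\mathfrak v_d$. \qed

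\medskip
\noindent\textbf{Proof of Corollaries \ref{C1} and \ref{C2}.}
Write
\[
\bar x_N-\theta=\frac{S_N}N+\frac{c_1}{2c}(\bar p_N-p)+\frac{c_2}{2c}(\bar g_N-g).
\]
The last term is $o(N^{-1/2})$ because $a>1/2$. The limits follow from Theorem \ref{T2} by comparing $b_N/N$ with $N^{-1/d}$. If $d=2$, the $\mathbf y_k$ are $\mathcal N(0,I/2)$ and $\sum_kP_k=1$. So $\mathcal R$ is $\mathcal N(0,H_p^{-1}/(2\mu))$, even conditionally on the weights.

If $d\ge3$, then $\log\E e^{\langle y,\mathbf y_1\rangle}\le C\|y\|^{d/(d-1)}$ for all $y$, by symmetry for small $y$ and by Young's inequality for large $y$. Since $\sum_kP_k=1$, the same bound holds for $\mathcal R$. The exponent is less than $2$ and $\mathcal R$ has a density, so $\mathcal R$ is not Gaussian.

Corollary \ref{C2}(i) follows from Theorem \ref{T2}(ii), since $V(x)\sim\mu\|H_p^{1/2}(x-p)\|^d$ near $p$. Part (ii) follows from Corollary \ref{C1}, because $\Gamma'-\Gamma$ is positive definite and $\mathcal R\ne0$ almost surely. \qed

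\medskip
\noindent\textbf{Proof of Proposition \ref{random}.}
Replace $g_n$ by $g$ from time $\varsigma$ on. Then $\mathbf H_4$ holds, and neither the event $\{T\wedge\varsigma>N\}$ nor the trajectory on it is changed. Put $J_n=\one\{T>n\}V(p_n)^{-\beta}W_n$. Lemma \ref{density} gives $\PP(T>n,V(p_n)\le w)\le C(n+1)w$, and (\ref{duh}) shows that $W_n$ is bounded in every $L^q$. As $\beta<1$, there is $q>1$ with $\|J_n\|_{L^q}\le C(n+1)$. By (\ref{upper}) and H\"older's inequality,
\[
N^\beta\PP(T>N,\ n_1<\varsigma\le N)\le N^\beta\PP(N/2<\varsigma<\infty)+C\sum_{n>n_1}(n+1)\PP(\varsigma=n)^{1-1/q}.
\]
This vanishes as $N\to\infty$ and then $n_1\to\infty$. For fixed $n_1$, apply Theorem \ref{T2} from time $n_1$ on $\{T\wedge\varsigma>n_1\}$, and integrate using the domination (\ref{upper}). We find that $N^\beta\PP(T>N,\varsigma>n_1)$ has a limit, nonincreasing in $n_1$, and that the conditional limit laws do not depend on $n_1$. Let $n_1\to\infty$. \qed

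\appendix
\section{Proof of Lemma \ref{frozen}}

The coordinates are independent, and $D$ is at most the sum of its one-dimensional versions. So we take $d=1$, $p=0$, $g=1$. We may work with the stationary solution. Put $z_n=x_n^*-\theta$, $\z_n=(z_n,z_{n-1})^t$ and $\mathbf e=(1,0)^t$. Then $\z_{n+1}=A_n\z_n+Q_n$, with $Q_n$ bounded and centered.

\smallskip
\emph{Order-2 stability and the case $\kappa>2$.}
Let $\bar A=A(c)$, $h_k=(\bar A^k)_{11}$ and $\sigma_0^2=(c_1^2+c_2^2)/12$. For a covariance matrix $\Sigma$,
\[
\E[A\Sigma A^t]=\bar A\Sigma\bar A^t+\sigma_0^2\Sigma_{11}\mathbf e\mathbf e^t.
\]
The $(1,1)$ entries of the iterates of this map solve a renewal equation with kernel $\sigma_0^2h_k^2$. So $\psi(2)<0$ if and only if $\bar A$ has spectral radius less than $1$ and $\sigma_0^2\sum_kh_k^2<1$. The first condition reads $\mathfrak L>0$, and then the Yule--Walker equations give $\sum_kh_k^2=1/(2\mathfrak L)$. The two conditions together are $\mathbf A_3$.

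In this case $\E D^2<\infty$ by Minkowski's inequality, which gives the bound in the lemma. Moreover
\[
\E z_0^2=\frac{\E u_0^2}{2\mathfrak L},\qquad\E u_0^2=\frac{c_1^2c_2^2}{24c^2}+\sigma_0^2\,\E z_0^2,
\]
so $\E u_0^2=c^2\mathfrak C$. The limit follows from (\ref{mart}) and the Central Limit Theorem for stationary ergodic martingale differences \cite[Section 18]{Bill}.

\smallskip
\emph{The limit when $\kappa\le2$.}
We use Theorems 1.1 and 2.4 of \cite{GGL}; the latter is the form given in \cite{GL} of Kesten's theorem \cite{Kesten}. They concern a recursion $\z_{n+1}=A_n\z_n+Q_n$ in $\R^2$ with i.i.d.\ pairs $(A_n,Q_n)$, and apply under the following conditions:
\begin{itemize}
\item $\gamma<0$, $\psi(\kappa)=0$, and $A$, $A^{-1}$, $Q$ have moments of all orders;
\item the semigroup generated by the support of $A$ preserves no finite union of lines, and contains a matrix whose eigenvalues have distinct moduli;
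\item the affine maps have no common fixed point.
\end{itemize}
The conclusions are these. For the stationary solution, $t^\kappa\PP(\z_0/t\in\cdot)$ converges vaguely on $\R^2\setminus\{0\}$ to a nonzero homogeneous measure, and $\PP(\|\z_0\|>t)\le Ct^{-\kappa}$. Further, $b_N^{-1}\sum_{n<N}(\z_n-d_N)$ converges to a $\kappa$-stable law, which is centered Gaussian if $\kappa=2$. Here $d_N=\E\z_0$ if $\kappa>1$, $d_N=0$ if $\kappa<1$, and $d_N=\E[\z_0\Omega(\z_0/N)]$ if $\kappa=1$, where $\Omega(x)=(1+\|x\|^2)^{-1}$. The projection of the limit on a vector $v$ is nondegenerate when the dual maps $x\mapsto A^t(x+v)$ have no common fixed point.\footnote{In \cite{GGL} nondegeneracy is stated for all $v\neq0$ and deduced from this property of the dual maps. In our model the property fails on the line spanned by $(1,-1)^t$, where the sums telescope. We therefore check it for $v=\mathbf e$, the only direction we use.}

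The conditions hold here. The matrices are bounded and have determinant $\omega$, and $A(0)$ has eigenvalues $1$ and $\omega$. Every line other than the vertical one has infinitely many images under the $A(\phi)$, and the vertical line is sent to the horizontal one. A common fixed point of the affine maps would force $p=g$. A common fixed point $x$ of the dual maps must satisfy $x_1+v_1=0$, $x_2=0$ and $x_1=v_2$, which is impossible for $v=\mathbf e$.

For $\kappa>1$ we have $\E\z_0=0$. For $\kappa=1$ we must show that the first coordinate $d_{N,1}$ converges. With $l(x)=x_1-\omega x_2$ we have $l(\z_1)=l(\z_0)-cz_0+u_0$. By stationarity,
\[
c\,d_{N,1}=\E\big[l(\z_1)\big(\Omega(\z_1/N)-\Omega(\z_0/N)\big)\big].
\]
Replacing $\z_1$ by $A_0\z_0$ changes the integrand by a uniformly bounded quantity that tends to $0$ pointwise. So $c\,d_{N,1}=N\E\Psi(\z_0/N)+o(1)$, where $\Psi(x)=\E[l(Ax)(\Omega(Ax)-\Omega(x))]$. This function is continuous and $O(\min(\|x\|^3,\|x\|^{-1}))$. The vague convergence and the tail bound show that $N\E\Psi(\z_0/N)$ converges.

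\smallskip
\emph{The bound on $D$ when $\kappa\le2$.}
Let $M_k=A_1\cdots A_k$, so that $D$ has the law of $\sum_{k\ge0}\|M_k\|$. Apply the tail bound above with $Q_n$ standard Gaussian and independent of the matrices. The stationary law is that of $\sum_kM_kQ_{k+1}$. Given the matrices, this vector is Gaussian, with variance at least $\sup_k\|M_k\|^2$ in some direction. Hence $\PP(\sup_k\|M_k\|>t)\le Ct^{-\kappa}$.

For $j\in\mathbb Z$, let $n_j$ count the $k$ with $2^j<\|M_k\|\le2^{j+1}$. After the first such $k$, a later one $k+i$ requires $\|A_{k+1}\cdots A_{k+i}\|>1/2$, which has probability at most $C\lambda^i$. So $\E n_j^3\le C2^{-j\kappa}$. By Minkowski's inequality, $\sum_{2^j\le t}2^{j+1}n_j$ has $L^3$ norm at most $Ct^{1-\kappa/3}$. This sum dominates $\sum_k\|M_k\|$ when $\sup_k\|M_k\|\le t$. Markov's inequality now gives $\PP(D>t)\le Ct^{-\kappa}$.

It follows that $\E\min(1,D^2/h^2)$ is at most $Ch^{-\kappa}$ if $\kappa<2$, and at most $Ch^{-2}\log(2+h)$ if $\kappa=2$. Taking $h=tb_N$ completes the proof. \qed

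\begin{thebibliography}{99}
\bibitem{APT} A.-I. Andriciuc, I. Popescu, D.-C. Turturean. Non-Gaussianity of the stagnation law in particle swarm optimization. arXiv:2607.23381, 2026.
\bibitem{BDY} P. Bianchi, R.-A. Dragomir, Y. Yesbay. A continuous-time limit for particle swarm optimization. arXiv:2610.07373, 2026.
\bibitem{Bill} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem{BB} T. Blackwell, D. Bratton. Examination of particle tails. \emph{J. Artif. Evol. Appl.}, article 893237, 2008.
\bibitem{BHK} G. Borghi, H. Huang, D. Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696, 2026.
\bibitem{BMW} V. Bruned, A. Mas, S. Wlodarczyk. Weak convergence of particle swarm optimization. arXiv:1811.04924, 2018. We refer to the version that allows $c_1\ne c_2$.
\bibitem{CE} C. W. Cleghorn, A. P. Engelbrecht. Particle swarm stability: a theoretical extension using the non-stagnate distribution assumption. \emph{Swarm Intell.} 12, 2018.
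\bibitem{CK} M. Clerc, J. Kennedy. The particle swarm: explosion, stability, and convergence in a multidimensional complex space. \emph{IEEE Trans. Evol. Comput.} 6, 2002.
\bibitem{DR} R. Durrett, S. I. Resnick. Functional limit theorems for dependent variables. \emph{Ann. Probab.} 6, 1978.
\bibitem{EK} R. Eberhart, J. Kennedy. A new optimizer using particle swarm theory. \emph{Proc. Sixth Int. Symp. Micro Machine and Human Science}, 1995.
\bibitem{GGL} Z. Gao, Y. Guivarc'h, \'E. Le Page. Stable laws and spectral gap properties for affine random walks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 2015. Numbering as in arXiv:1108.3146.
\bibitem{Gnedin} A. Gnedin. Corners and records of the Poisson process in quadrant. arXiv:0709.1285, 2007.
\bibitem{GL} Y. Guivarc'h, \'E. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016.
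\bibitem{HEJ} J. M. Herrmann, A. Erskine, T. Joyce. Critical parameters in particle swarm optimisation. arXiv:1511.06248, 2015.
\bibitem{Kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.
\bibitem{Pitman} J. Pitman. Random discrete distributions invariant under size-biased permutation. \emph{Adv. Appl. Probab.} 28, 1996.
\bibitem{Poli} R. Poli. Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. \emph{IEEE Trans. Evol. Comput.} 13, 2009.
\bibitem{Renyi} A. R\'enyi. Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8, 1962.
\end{thebibliography}
\end{document}
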